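# Gradient Widths Determine the Complexity of Constrained Zeroth-Order Feedback-Based Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Tang and Song showed that a smooth nonconvex demand response problem in dimension $d$ can be solved to squared stationarity $\epsilon$ with $\mathcal O(d/\epsilon^2)$ feasible function queries on a general convex set, and with $\mathcal O(d/\epsilon)$ on a box. We give a deterministic algorithm for every convex body that never needs more than $\mathcal O(d/\epsilon)$ queries and whose leading term is $\mathcal O(\sqrt{\log 2d}\,\sum_k\sigma_k/\epsilon)$. The $\sigma_k$ are Kolmogorov widths of the increments of the gradient, and the algorithm does not know them. We prove lower bounds for randomized algorithms that match both the leading and the lower-order term up to logarithms, for every width sequence whose first polylogarithmically many entries are comparable. As a consequence, when the Hessian has effective rank $r$, convex constraints raise the high-accuracy complexity by a factor $\sqrt{d/r}$ over the known unconstrained bound, up to logarithms.

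## 1 Introduction

In distributed demand response, an aggregator steers many loads toward a grid-level target. It can often measure the grid-level cost without having a model from which to compute gradients. Each measurement requires applying a decision to the physical system, so measurements should be few and should be taken at feasible points.

Jin, Tang and Song [1] proposed two algorithms for this task. For nonconvex costs, their 2-ZFGD needs $\mathcal O(d/\epsilon^2)$ queries on general convex sets, and their RZFCD needs $\mathcal O(d/\epsilon)$ queries on boxes [1, Theorems 2 and 4]. They raised two questions: whether constrained problems are in general as easy as unconstrained ones, and whether structure in the grid can reduce the complexity further. This paper addresses both for nonconvex costs.

Throughout, $L$ is the smoothness constant, $\Delta$ bounds the initial optimality gap, and $T=L\Delta/\epsilon$.

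### 1.1 Related Works

**Worst-case complexity.** Projected gradient descent with full finite differences uses $\mathcal O(d(1+T))$ queries; see [2] for an unconstrained analysis. Xia and Yuan [3] proved that randomized algorithms need $\Omega(dT)$ exact values in the unconstrained problem when $d\gtrsim T\log T$. Further progress must therefore depend on more than $d$ and $L$. For convex costs, an accelerated constrained method is given in [4].

**Low-dimensional structure.** Without constraints, random directions replace $d$ by an effective rank of the Hessian [5, 6]. Suppose $\nabla^2F\preceq H$ for some $H\succeq0$ with $\|H\|\le L$ and $\operatorname{tr}H\le rL$. Peng, Tang and Jia [7] show that $\mathcal O(rT)$ randomized queries then suffice. They also show that the deterministic complexity is $\widetilde\Theta(d\min\{T,\sqrt{rT}\})$ when $rT\le d$. Cosson et al. [8] learn a single gradient subspace and use $\mathcal O(kT+kd)$ directional derivatives for functions of exact or approximate rank $k$. These two papers are the closest to ours, and both treat unconstrained problems.

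**Techniques.** Reusing stale parts of a gradient is the idea behind LAG [9] and SEGA [10]. Our determinant argument adapts the analysis of greedy reduced bases [11]. Shrinking toward an interior point comes from [12]. Our lower bound uses gated chains in the spirit of [13], and nested hard instances also appear in [14]. Its innermost component adapts Wyner's wiretap coding and soft covering [15].

| Method | Feasible region | Queries (nonconvex) |
|---|---|---|
| 2-ZFGD [1] | convex body | $\mathcal O(d/\epsilon^2)$ |
| RZFCD [1] | box | $\mathcal O(d/\epsilon)$ |
| Full finite differences | convex body | $\mathcal O(d+dT)$ |
| ZFLT (Theorem 1) | convex body | $\widetilde{\mathcal O}\big(d+T+\sum_kT_k+d\max_k\min\{k,T_k\}\big)$ |

*Table 1. Here $T_k=\sigma_k\Delta/\epsilon\le T$. Corollary 2 gives the matching lower bound.*

### 1.2 Our Contributions

1. We design *Zeroth-order Feedback-based Lazy Tracking* (ZFLT). It needs no assumption beyond those of [1, Theorem 2] and certifies a stronger form of stationarity. It is never worse than full finite differences by more than a constant factor. If $\sigma_k\le Lk^{-a}$ with $a>1$ and $T\ge1$, it uses $\widetilde{\mathcal O}(T+dT^{1/(1+a)})$ queries instead of $\mathcal O(dT)$.
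2. We prove that ZFLT is optimal up to logarithms, even among randomized algorithms that know the width sequence.
3. We deduce the optimal complexity under an effective-rank bound. Its leading term contains $\sqrt d$. Thus effective rank cannot give dimension-free rates on general convex sets, whereas summable widths give a leading term that is dimension-free up to $\sqrt{\log 2d}$.

**Notations.** $\mathcal P_S$ is the Euclidean projection onto $S$, $\mathbb B_d$ is the unit ball, and $N_{\mathcal X}(x)$ is the normal cone. A convex body is a compact convex set with nonempty interior. The letters $c,C$ denote positive absolute constants. A tilde hides powers of $\log(d+T+2)$.

## 2 Problem Formulation and Preliminaries

### 2.1 Formulation of the Problem

Consider
$$\min_{x\in\mathcal X}\ F(x)=\phi(x)+f(x),$$
where $\mathcal X$ is a known convex body with $\underline R\,\mathbb B_d\subseteq\mathcal X\subseteq\overline R\,\mathbb B_d$. The sum $f$ of the local costs is known. The global cost $\phi$ is available only through exact values at points of $\mathcal X$. Both $\phi$ and $f$ are $L$-smooth on $\mathcal X$, and $F(x(0))-\min_{\mathcal X}F\le\Delta$. The hypotheses of [1, Theorem 2] give this with $L=2L_F$.

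Stationarity in [1] is measured by $\mathfrak g(x;M)=M(x-\mathcal P_{\mathcal X}[x-\nabla F(x)/M])$. We also use
$$\operatorname{res}(x)=\operatorname{dist}\big(0,\nabla F(x)+N_{\mathcal X}(x)\big).$$
For $n\in N_{\mathcal X}(x)$ we have $x=\mathcal P_{\mathcal X}[x+n/M]$. Nonexpansiveness therefore gives $\|\mathfrak g(x;M)\|\le\operatorname{res}(x)$ for every $M>0$.

**Definition 1.** For $1\le k\le d$, the $k$th *gradient width* of $\phi$ is
$$\sigma_k(\phi)=\min_{\dim V<k}\ \sup_{x\ne y\in\mathcal X}\frac{\operatorname{dist}(\nabla\phi(x)-\nabla\phi(y),V)}{\|x-y\|},$$
where $V$ ranges over linear subspaces.

Every $L$-smooth function has $L\ge\sigma_1\ge\dots\ge\sigma_d$. In the following examples, take $V$ to be a leading singular subspace.

- If $\phi(x)=h(Ax)$ with $h$ $\beta$-smooth, then $\sigma_k\le\beta s_1(A)s_k(A)$, where $s_k$ denotes the $k$th singular value. The linearized voltage map of a uniform line feeder is a multiple of $A=(\min\{i,j\})_{ij}$. Here $\operatorname{tr}A=d(d+1)/2$ and $\|A\|\ge\mathbf 1^{\mathsf T}A\mathbf 1/d=(d+1)(2d+1)/6$. So any $\beta$-smooth voltage penalty has $\sum_k\sigma_k\le\frac32\beta\|A\|^2$.
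- If $-H\preceq\nabla^2\phi\preceq H$, then $\nabla^2\phi(x)=H^{1/2}S(x)H^{1/2}$ with $\|S(x)\|\le1$. With the eigenvalues of $H$ in decreasing order, this gives
$$\sigma_k\le\sqrt{\lambda_1(H)\lambda_k(H)}.\tag{1}$$

### 2.2 Preliminaries on Feasible Differences

Fix $\zeta>0$ and let $\delta=\min\{1,\zeta/(2\sqrt dL\overline R)\}$. For a subspace $W$ with orthonormal basis $(e_\alpha)$, put
$$G_W(x)=\sum_\alpha\frac{\phi((1-\delta)x+\delta\underline Re_\alpha)-\phi((1-\delta)x)}{\delta\underline R}\,e_\alpha .$$
This takes at most $2\dim W$ queries, all feasible by convexity. Each quotient equals a directional derivative at a point within $2\delta\overline R$ of $x$. Hence
$$\|G_W(x)-\mathcal P_W\nabla\phi(x)\|\le\zeta.\tag{2}$$
We write $G(x)$ for $G_{\mathbb R^d}(x)$ computed in the standard basis.

## 3 Algorithm and Complexity

### 3.1 ZFLT

ZFLT splits $\mathbb R^d$ into orthogonal layers $W_0,\dots,W_J$. It remeasures the gradient on layer $j$ only after the iterates have travelled a distance $2^j\rho$. When a step fails because the estimate is wrong, it finds a gradient increment responsible for the error and moves that direction into the faster layers. The parameters are
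$$\eta=\frac{\sqrt\epsilon}{8},\qquad\rho=\frac\eta L,\qquad\zeta=\frac{\eta}{16d^2},\qquad J=\lceil\log_2 2d\rceil .$$

**Algorithm 1 (ZFLT).** The operation *Reset* sets, for $j=0,\dots,J$,
$$W_j=V_{j+1}\cap V_j^\perp,\qquad g_j=\mathcal P_{W_j}G(x),\qquad x^j=x,\qquad\ell_j=0 .$$
Start with $x=x(0)$, $V_0=\dots=V_J=\{0\}$ and $V_{J+1}=\mathbb R^d$, and Reset. Then repeat:

1. Set $g=\sum_jg_j$, $\;y=\mathcal P_{\mathcal X}[x-(g+\nabla f(x))/(4L)]$ and $s=\|y-x\|$.
2. *(Move.)* If $s\ge\rho$ and $\phi(y)\le\phi(x)+\langle g,y-x\rangle+\frac52Ls^2$, do the following and return to Step 1.
   - Set $x\leftarrow y$ and add $s$ to every $\ell_j$.
   - *Refresh* each layer with $\ell_j\ge2^j\rho$ by setting $g_j=G_{W_j}(x)$, $x^j=x$ and $\ell_j=0$.
3. *(Check.)* Compute $G(x)$. If $\|G(x)-g\|\le\eta$, output $y$ and stop.
4. *(Learn.)* Choose $j$ maximizing $\|\mathcal P_{W_j}G(x)-g_j\|$, and let $i$ satisfy $2^{i-1}\rho\le\ell_j<2^i\rho$. Enlarge each of $V_i,\dots,V_J$ by the vector $G(x)-G(x^j)$, and Reset.

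A vector added in Step 4 is said to have *class* $i$. Lemma 2 shows that $1\le i\le j$.

**Theorem 1.** *Let $T_k=\sigma_k(\phi)\Delta/\epsilon$ and $\kappa=\max_k\min\{k,T_k\}$. ZFLT outputs $y\in\mathcal X$ with $\operatorname{res}(y)^2\le\epsilon$. All its queries are feasible, and their number is at most*
$$C\min\Big\{d(1+T),\ \ d+T+\sqrt J\sum_{k=1}^dT_k+J^2d\,\kappa\Big\}.$$

The proof is given in Section 4. The algorithm uses neither $\Delta$ nor the widths. Since $\kappa\le\min\{d,(\sum_kT_k)^{1/2}\}$, the last term stays bounded as $\epsilon\to0$.

An unknown quadratic part of $\phi$, even one of full effective rank, can be removed from the sum of widths.

**Corollary 1.** *Suppose $\nabla\phi$ is differentiable at $0$, and let $\sigma_k^\circ=\inf_q\sigma_k(\phi-q)$, the infimum being over all quadratics $q$. After a preprocessing step with a sufficiently small difference radius, the total number of queries is*
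$$\mathcal O\Big(J^2d^2+T+\sqrt J\sum_k\sigma_k^\circ\Delta/\epsilon\Big).$$

*Proof.* Second differences at $0$ use $\mathcal O(d^2)$ queries. For a small enough radius they give a symmetric $B$ with $\|B-\nabla^2\phi(0)\|\le L/d$. Put $q_B(x)=x^{\mathsf T}Bx/2$.

If $\mathcal P_{V^\perp}\nabla(\phi-q)$ is $\sigma$-Lipschitz, then $\|\mathcal P_{V^\perp}(\nabla^2\phi(0)-\nabla^2q)\|\le\sigma$. Hence $\sigma_k(\phi-q_B)\le2\sigma_k^\circ+L/d$. Apply Theorem 1 to the $3L$-smooth functions $\phi-q_B$ and $f+q_B$. ∎

### 3.2 Optimality of ZFLT

In this subsection $f=0$. Put $\Lambda(t)=(\ln(d+t+2))^{C_0}$ for a sufficiently large absolute constant $C_0$.

**Theorem 2.** *Let $\sigma,\Delta,\epsilon>0$, $T_\sigma=\sigma\Delta/\epsilon$ and $\Lambda=\Lambda(T_\sigma)$. Suppose $T_\sigma\ge\Lambda$, and let $k$ be an integer with $\Lambda\le k\le d$. There are a convex body $\mathcal X\subset\mathbb R^d$ and a random $\sigma$-smooth $C^\infty$ function $\phi:\mathcal X\to[-\Delta,0]$ with the following properties.*

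1. *There are subspaces $S\subseteq V$, with $\dim S\le\Lambda$ and $\dim V\le k$, such that $\phi$ depends only on $\mathcal P_Vx$ and is affine along $S^\perp$. The subspace $V$ may be random.*
2. *Let $M\ge\sigma$. A randomized algorithm that makes at most $\big(kT_\sigma+d\min\{k,T_\sigma\}\big)/\Lambda$ feasible queries outputs $x\in\mathcal X$ with $\|\mathfrak g(x;M)\|^2\le\epsilon$ with probability at most $1/3$.*

The proof is postponed to Appendix A.

In the next two corollaries, $\Lambda=\Lambda(T)$. The *complexity* of a class is the least query budget that achieves $\operatorname{res}(x)^2\le\epsilon$ with probability $2/3$, for every convex body and every function in the class with oscillation at most $\Delta$. Both corollaries hold equally for the criterion $\|\mathfrak g(x;M)\|^2\le\epsilon$ with any $M\ge L$.

**Corollary 2.** *Let $L=s_1\ge\dots\ge s_d\ge0$ and $T_k=s_k\Delta/\epsilon$. Suppose $k_0=\lceil\Lambda\rceil\le d$, $s_{k_0}\ge L/2$ and $T\ge2\Lambda$. The class $\{\phi:\sigma_k(\phi)\le s_k\text{ for all }k\}$ has complexity*
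$$\widetilde\Theta\Big(\max_k\big[kT_k+d\min\{k,T_k\}\big]\Big).$$

*Proof.* The upper bound follows from Theorem 1 and $\sum_kT_k\le(1+\ln d)\max_kkT_k$.

If $k\ge k_0$ and $T_k\ge\Lambda$, apply Theorem 2 with $\sigma=s_k$. Its functions have $\sigma_j\le s_k$ for $j\le k$ and $\sigma_j=0$ for $j>k$, so they belong to the class. The index $k_0$ is of this kind, and its term in the maximum is at least $d\Lambda$. Every term with $k<k_0$ or $T_k<\Lambda$ is at most twice the term of $k_0$. ∎

**Corollary 3.** *Let $2\Lambda\le r\le d$ and $T\ge8\Lambda$. Consider the $C^2$ functions with $-H\preceq\nabla^2\phi\preceq H$ on $\mathcal X$ for some unknown $H$ with $\|H\|\le L$ and $\operatorname{tr}H\le rL$. This class has complexity*
$$\widetilde\Theta\Big(\sqrt{dr}\;T+d\min\big\{d,\ T,\ (rT^2)^{1/3}\big\}\Big).$$

*Proof.* Put $\mu_k=\min\{1,r/k\}$. By (1), $\sigma_k\le L\sqrt{\mu_k}$. Hence $\sum_kT_k\le2\sqrt{dr}\,T$ and $\kappa\le\kappa_0:=\min\{d,T,(rT^2)^{1/3}\}$. Theorem 1 gives the upper bound.

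For the lower bound, take the hard functions of Corollary 2 for the sequence $s_k=\frac L4\sqrt{\mu_k}$. The indices $k=d$ and $k=\lfloor\kappa_0\rfloor$ show that the maximum there has the required order.

It remains to check that these functions lie in the class. Let $\sigma=s_k$ and $\lambda=L\mu_k/2$. For a vector $e$, let $e'$ and $e''$ be its components in $S$ and $V\cap S^\perp$. Part 1 of Theorem 2 gives
$$|e^{\mathsf T}\nabla^2\phi\,e|\le\sigma\|e'\|^2+2\sigma\|e'\|\|e''\|\le\Big(\sigma+\frac{\sigma^2}\lambda\Big)\|e'\|^2+\lambda\|e''\|^2\le L\|e'\|^2+\lambda\|e''\|^2 .$$
The last quadratic form has norm at most $L$ and trace at most $\Lambda L+k\lambda\le rL$. ∎

These results compare with earlier ones as follows.

1. **Comparison with 2-ZFGD and RZFCD.** For $L$-smooth costs, Theorem 1 improves both nonconvex bounds of [1]. The factor $dL$ in the leading term becomes $L+\sqrt J\sum_k\sigma_k$ whenever this is smaller, and the feasible set need not be a box.
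2. **Comparison with unconstrained optimization.** Under the Hessian bound of Corollary 3, unconstrained problems need only $\mathcal O(rT)$ queries [7]. The gap between constrained and unconstrained problems therefore cannot be closed for this class.
3. **Coordinatewise smoothness.** On boxes, [1, Theorem 4] assumes only that each $\partial_\alpha F$ and $\partial_\alpha\phi$ is Lipschitz in $x_\alpha$. It uses the weaker measure in which $M$ is the smallest such constant for $F$. Theorem 1 does not cover that setting. The next proposition, proved in Appendix B, shows that this hypothesis is insufficient on general convex sets: no bound in terms of $d$, the coordinatewise constants, $\Delta$, $\epsilon$ and the diameter is possible.

**Proposition 1.** *For every $n$ there are a convex body in $\mathbb R^2$ of diameter at most $3$ and a random $C^\infty$ function on it, with $|\partial_\alpha^2\phi|\le1$ for $\alpha=1,2$ and oscillation at most $2$, such that the following holds. Any algorithm making $n$ feasible queries outputs $x$ with $\|\mathfrak g(x;1)\|\ge2/5$ with probability at least $3/4$.*

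*Remark 1.* In the multi-agent model of [1], $\mathcal X$ is a product and $f$ is separable, so each agent computes its own block of $y$. The aggregator keeps the subspaces and needs only the two sums $s^2$ and $\langle g,y-x\rangle$. The local cost functions are not transmitted. ZFLT does use more memory and communication than RZFCD, because probe directions must be stored and broadcast.

## 4 Analysis of ZFLT

Whenever Step 1 is entered, the layers form an orthogonal decomposition of $\mathbb R^d$. By construction and (2), every $j$ also satisfies
$$\|g_j-\mathcal P_{W_j}\nabla\phi(x^j)\|\le\zeta,\qquad\|x-x^j\|\le\ell_j<2^j\rho,\qquad\ell_j=0\ \text{ or }\ \ell_j\ge\rho.\tag{3}$$

### 4.1 Auxiliary Results

**Lemma 1.** *The moves have total length at most $64T\rho$, so there are at most $64T$ of them. If ZFLT outputs $y$, then $\operatorname{res}(y)^2\le\epsilon$.*

*Proof.* The projection inequality gives $\langle g+\nabla f(x),y-x\rangle\le-4Ls^2$. For a move, the test in Step 2 and the smoothness of $f$ then give
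$$F(y)-F(x)\le-4Ls^2+3Ls^2\le-\eta s .$$
So the total length is at most $\Delta/\eta=64T\rho$.

At termination, $\|g-\nabla\phi(x)\|\le2\eta$. If $s\ge\rho$, then
$$\phi(y)-\phi(x)-\langle g,y-x\rangle\le2\eta s+\tfrac12Ls^2\le\tfrac52Ls^2,$$
and the algorithm would have moved. Hence $s<\rho$. Since $4L(x-y)-g-\nabla f(x)\in N_{\mathcal X}(y)$ and $F$ is $2L$-smooth,
$$\operatorname{res}(y)\le4Ls+2Ls+2\eta\le8\eta=\sqrt\epsilon.\qquad∎$$

Put $\theta=\eta/(2\sqrt{J+1})$ and $\bar\sigma_k=\sigma_k+L/d^2$. Let $V_k^*$ attain the minimum in Definition 1.

**Lemma 2.** *In Step 4 we have $1\le i\le j$, and the vector $w=G(x)-G(x^j)$ satisfies*
$$\operatorname{dist}(w,V_i)\ge\theta,\qquad\operatorname{dist}(w,V_k^*)\le2^i\rho\,\bar\sigma_k\quad\text{for all }k,$$
*where $V_i$ is taken before the update.*

*Proof.* The check failed and the layers are orthogonal, so $\|\mathcal P_{W_j}G(x)-g_j\|>2\theta$. By (2) and (3), $\|\mathcal P_{W_j}G(x^j)-g_j\|\le2\zeta\le\theta$. Thus $\|\mathcal P_{W_j}w\|>\theta$.

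In particular $x\ne x^j$, so (3) gives $\rho\le\ell_j<2^j\rho$, that is, $1\le i\le j$. The first inequality follows because $W_j\perp V_j\supseteq V_i$. Finally,
$$\operatorname{dist}(w,V_k^*)\le\sigma_k\ell_j+2\zeta\le2^i\rho\,\bar\sigma_k.\qquad∎$$

**Lemma 3.** *Suppose each of $w_1,\dots,w_n$ has distance at least $\theta$ from the span of its predecessors. Suppose also that for each $k\le n$, all of them lie within $b_k$ of some subspace of dimension less than $k$. Then*
$$\theta\le\sqrt{2e}\,\Big(\prod_{l=1}^nb_{\lceil l/2\rceil}\Big)^{1/n}.$$

*Proof.* Let $s_1\ge\dots\ge s_n$ be the singular values of $[w_1,\dots,w_n]$. Gram–Schmidt gives $\prod_ls_l\ge\theta^n$. The Eckart–Young theorem gives $\sum_{l\ge k}s_l^2\le nb_k^2$. Taking $k=\lceil l/2\rceil$ yields $s_l\le\sqrt{2n/l}\;b_{\lceil l/2\rceil}$. Multiply over $l$ and use $n!\ge(n/e)^n$. ∎

### 4.2 Proof of Theorem 1

After a Reset we have $g=G(x)$, so the next pass either moves or stops. By Lemma 1 there are at most $128T+1$ passes. Each costs $\mathcal O(d)$ queries, which proves termination and the first bound.

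Let $n_i$ be the number of vectors of class $i$, and let $m_n=(\prod_{l\le n}\bar\sigma_{\lceil l/2\rceil})^{1/n}$. The space $V_i$ contains all earlier vectors of class $i$. Lemmas 2 and 3 therefore give $n_i\le d$ and $\theta\le\sqrt{2e}\,2^i\rho\,m_n$ for $n\le n_i$. It follows that
$$2^{-i}\le7\sqrt J\,m_n/L\qquad(1\le n\le n_i).\tag{4}$$

**1. Bound the cost of refreshes.** Layer $j$ is refreshed at most $64T2^{-j}$ times. Its dimension is at most $\sum_{i\le j+1}n_i$ for $j<J$, and at most $d\le2^J$ for $j=J$. The refreshes thus cost at most $CT(1+\sum_in_i2^{-i})$ queries.

Carleman's inequality states that $\sum_n(a_1\cdots a_n)^{1/n}\le e\sum_na_n$ for nonnegative $a_n$. Together with (4), it gives
$$\sum_in_i2^{-i}=\sum_{n=1}^d\ \sum_{i:\,n_i\ge n}2^{-i}\le\frac{14\sqrt J}L\sum_{n=1}^dm_n\le\frac{28e\sqrt J}L\Big(\sum_k\sigma_k+\frac Ld\Big).$$
So the refreshes cost at most $C(T+\sqrt J\sum_kT_k)$.

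**2. Bound the cost of learning.** Fix $i$ with $n=n_i\ge1$, and let $k=\lceil n/(2J)\rceil$. Each vector of class $i$ is preceded by a path of length at least $2^{i-1}\rho$ since the last Reset. By Lemma 1 and (4),
$$n\le128T2^{-i}\le C\sqrt J\,m_n\Delta/\epsilon .$$
In the product defining $m_n$, exactly $2(k-1)<n/J$ factors have index below $k$. Each of these is at most $2L\le2d^2\bar\sigma_k$, and the other factors are at most $\bar\sigma_k$. Hence $m_n\le(2d^2)^{1/J}\bar\sigma_k\le4\bar\sigma_k$, and
$$n_i\le\min\big\{2Jk,\ C\sqrt J\,(T_k+T/d^2)\big\}\le CJ\,(\kappa+T/d^2).$$
There are $J$ classes, and each learning step with its check costs $\mathcal O(d)$. Since $J^2/d$ is bounded, the total is at most $C(J^2d\kappa+T)$.

The initialization, the last check and the tests in Step 2 cost $\mathcal O(d+T)$ more. ∎

## 5 Conclusion

Under the conditions of Corollary 2, the gradient widths determine the query complexity of smooth nonconvex optimization over convex bodies up to logarithms. One deterministic algorithm attains this complexity for all width sequences at once.

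We have not addressed the convex theorems of [1] or noisy measurements. The lower bounds concern feasible queries on specially constructed sets. The optimal complexity on products of many low-dimensional sets is not determined here.

## References

[1] R. Jin, Y. Tang, J. Song. Zeroth-order feedback-based optimization for distributed demand response. arXiv:2311.00372.

[2] G. N. Grapiglia. Worst-case evaluation complexity of a derivative-free quadratic regularization method. *Optimization Letters*, doi:10.1007/s11590-023-01984-z.

[3] Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.

[4] S. Zhang, Y. Tang. Zeroth-order Katyusha: an accelerated derivative-free method for composite convex optimization. arXiv:2407.09190.

[5] S. Malladi et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.

[6] P. Yue, L. Yang, C. Fang, Z. Lin. Zeroth-order optimization with weak dimension dependency. arXiv:2307.05753.

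[7] Y. Peng, Z. Tang, W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550.

[8] R. Cosson, A. Jadbabaie, A. Makur, A. Reisizadeh, D. Shah. Gradient descent for low-rank functions. arXiv:2206.08257.

[9] T. Chen, G. Giannakis, T. Sun, W. Yin. LAG: lazily aggregated gradient for communication-efficient distributed learning. *NeurIPS*, 2018.

[10] F. Hanzely, K. Mishchenko, P. Richtárik. SEGA: variance reduction via gradient sketching. *NeurIPS*, 2018.

[11] R. DeVore, G. Petrova, P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constructive Approximation*, 2013.

[12] A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.

[13] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

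[14] W. Ou, A. Paudice, X. Wang. Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.

[15] A. D. Wyner. The wire-tap channel, *Bell System Technical Journal*, 1975; The common information of two dependent random variables, *IEEE Transactions on Information Theory*, 1975.

## Appendix A. Proof of Theorem 2

We first hide a short password behind $\Omega(p)$ linear measurements in $\mathbb R^p$. We then chain many copies of this construction recursively.

Fix a smooth nondecreasing $\psi:\mathbb R\to[0,1]$ with $\psi=0$ on $(-\infty,\frac12]$, $\psi=1$ on $[\frac34,\infty)$ and $\psi'\le8$. A *password* is a uniformly random element $v$ of $\{\pm m^{-1/2}\}^m$. By Hoeffding's inequality,
$$\mathbb P(\langle v,w\rangle>\tfrac12)\le e^{-m/8}\qquad(w\in\mathbb B_m).\tag{5}$$
A function $h$ on a convex set $Z$ has *slope at least $\gamma$* at $z$ if $\langle\nabla h(z),z'-z\rangle\ge\gamma\|z'-z\|$ for some $z'\in Z\setminus\{z\}$.

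**Definition 2.** Let $\beta\ge1\ge\gamma>0$. A *$(\beta,\gamma)$-puzzle* consists of a fixed convex body $Z$, whose coordinates are divided into *control* and *payload* coordinates, and a random pair of $C^\infty$ functions $u,\omega:Z\to[0,1]$. Every realization must satisfy:

- **(P1)** The gradients and Hessians of $u$ and $\omega$ have norm at most $\beta$. For fixed control coordinates, $u$ is affine and $\omega$ is constant.
- **(P2)** If $\omega(z)<1$, then $u+\mu\omega$ has slope at least $\gamma$ at $z$, for every $\mu\ge0$.

The puzzle has *rank $P$* if each realization of $u$ depends on the payload through at most $P$ linear forms. It is *$(Q,\delta)$-hard* if every algorithm making $Q$ queries to $(u,\omega)$ in $Z$ queries a point with $\omega>0$ with probability at most $\delta$. By conditioning on the random seed, it suffices to check hardness for deterministic algorithms.

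### A.1 The Basic Puzzle

**Lemma 4.** *There are absolute constants $c\in(0,1)$ and $p_0$ with the following property. For $p\ge p_0$ and $1\le m\le cp$, there is a $(C,\frac1{120})$-puzzle of rank one, with $m$ control and $p$ payload coordinates, that is $(\lfloor cp\rfloor,\,6pe^{-m/8})$-hard.*

*Proof.* Put $n=\lfloor cp\rfloor\ge m$ and $N=\lceil e^{16cp}\rceil$. Let $\pi_t$ be the density of $\mathcal N(0,tI_n)$.

**1. Choose a code.** For each $v\in\{\pm m^{-1/2}\}^m$, draw a set $\mathcal C_v$ of $N$ independent standard Gaussian vectors in $\mathbb R^p$. There are at most $e^{18cp}$ codewords in all. We claim that for small $c$ and large $p_0$, the following hold together with positive probability.

(i) $|\|b\|^2-p|\le p/10$ and $|\langle b,b'\rangle|\le p/10$ for all distinct codewords $b,b'$.

(ii) For every $v$, every $E\in\mathbb R^{p\times n}$ with orthonormal columns, and every $s\in\mathbb R^n$ with $\|s\|^2\le8n$,
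$$\frac1N\sum_{b\in\mathcal C_v}\frac{\pi_1(s-E^{\mathsf T}b)}{\pi_2(s)}\ge1-e^{-n}.$$

Each inequality in (i) fails with probability $e^{-\Omega(p)}$. So for small $c$, (i) holds with probability tending to one as $p\to\infty$.

For fixed $(v,E,s)$, the summands in (ii) are independent, have mean one, and lie in $[0,e^{3n}]$. By Hoeffding's inequality, their average is below $1-e^{-n}/2$ with probability at most $\exp(-Ne^{-8n}/2)\le\exp(-e^{8cp}/2)$. Under (i), the average is $Cpe^{3n}$-Lipschitz in $(E,s)$. It therefore suffices to control it on a net of mesh $e^{-4n}/(2Cp)$, which has $e^{\mathcal O(p^3)}$ points. A union bound over the net and over $v$ proves the claim.

Almost surely each $\mathcal C_v$ also affinely spans $\mathbb R^p$. Fix a code with all these properties.

**2. Define the puzzle.** Let
$$Z=\operatorname{conv}\{(v,b/\sqrt p):\ v\in\{\pm m^{-1/2}\}^m,\ b\in\mathcal C_v\}.$$
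This is a convex body of diameter less than $3$. Write its points as $(w,y)$, with control $w\in\mathbb B_m$ and payload $y$.

Draw a password $v^*$ and a uniform $b^*\in\mathcal C_{v^*}$. Independently draw $\xi\sim\mathcal N(0,I_p)$, conditioned on $\|\xi\|^2\le2p$ and on $|\langle\xi,b\rangle|\le p/10$ for all codewords $b$. The conditioning event has probability at least $1/2$. With $a=b^*+\xi$, set
$$u=\frac12+\frac{\langle a,y\rangle}{3\sqrt p},\qquad\omega=\psi(\langle v^*,w\rangle).$$
We have $0.8p\le\langle a,b^*\rangle\le1.2p$, and $|\langle a,b\rangle|\le0.2p$ for $b\ne b^*$. So $0\le u\le1$ on $Z$. Since $\|a\|\le3\sqrt p$, (P1) holds.

Suppose $\omega(z)<1$, so that $\langle v^*,w\rangle<3/4$. In any representation of $z$ as a convex combination of the generating points, $z^*=(v^*,b^*/\sqrt p)$ then has weight less than $7/8$. Hence $u(z^*)-u(z)\ge\frac18\cdot\frac{0.6}3=\frac1{40}$. Moreover, $\omega$ is nondecreasing along the segment from $z$ to $z^*$. This proves (P2) with $\gamma=1/120$.

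**3. Prove hardness.** Until a query has $\omega>0$, each reply is one linear measurement of $a$. So consider a procedure that makes $n$ adaptive linear measurements of $a$ and lists $n$ points $w\in\mathbb B_m$. It suffices to bound the probability that one of them has $\langle v^*,w\rangle>1/2$. We may drop the conditioning on $\xi$ at the cost of a factor $2$. By Gram–Schmidt and padding, we may assume that the measurement vectors are orthonormal.

Let $E(s)$ be the matrix of measurement vectors used along the transcript $s\in\mathbb R^n$. Given $b^*$, each new measurement of $\xi$ is standard normal and independent of the earlier ones. So the transcript has density $\pi_1(s-E(s)^{\mathsf T}b^*)$. By (ii), its law given $v^*$ is within total variation distance
$$e^{-n}+\mathbb P(\chi_n^2>4n)\le2e^{-n/2}$$
of $\mathcal N(0,2I_n)$, which does not depend on $v^*$. By (5), the success probability is at most $2(2e^{-n/2}+ne^{-m/8})\le6pe^{-m/8}$. ∎

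### A.2 Chaining Puzzles

**Lemma 5.** *Suppose a $(\beta,\gamma)$-puzzle of rank $P$, with $m'$ control and $p'$ payload coordinates, is $(Q,\delta)$-hard. Let $B$ be an integer with $2\le B\le2\gamma^{-1/2}$. Then there is a $(C_1\beta,\,c_1\gamma/\sqrt B)$-puzzle of rank $BP$, with $4(m'+m)+1$ control and $4p'$ payload coordinates, that is $(BQ,\ B\delta+B^2Qe^{-m/8})$-hard. Here $C_1\ge1\ge c_1>0$ are absolute constants.*

*Proof.* **1. Define the puzzle.** Let
$$Z'=[0,B]\times(B^{-1/2}Z)^4\times(\mathbb B_m)^4 .$$
Its points consist of a clock $t$, four blocks $z_q$ and four registers $w_q$, where the subscripts of $z$ and $w$ are read modulo $4$. The clock and the registers are control coordinates.

For $q=1,\dots,B$, take independent copies $(u_q,\omega_q)$ of the given puzzle, evaluated at $\sqrt Bz_q$, and independent passwords $v_q$. Put
$$h_q=\psi(\langle v_q,w_q\rangle),\qquad a_q=\tfrac12(1+\langle v_q,w_q\rangle),\qquad R_q=h_{q-1}(u_q+\omega_qa_q)+h_qa_{q-1},$$
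with $h_0=a_0=1$ and $h_{B+1}=R_0=R_{B+1}=0$. Then $0\le R_q\le3$.

For $t\in[q-1,q]$, let $\vartheta=\psi(t-q+1)$ and define
$$\Phi=100\,t\,\big(2(1-\vartheta)h_{q-1}+2\vartheta h_q-1\big)+(1-\vartheta)R_{q-1}+R_q+\vartheta R_{q+1}.$$
Adjacent formulas agree near each integer, so $\Phi$ is smooth. The new pair is
$$U=\frac13+\frac{\Phi}{300B},\qquad\Omega=\psi(t-B+1)\,\psi(h_B).$$
Both take values in $[0,1]$.

On each interval, $\Phi$ is a sum of boundedly many products. Each product has at most one factor among $t,u_j,\omega_j$, and this factor and its first two derivatives are bounded by $B\beta$. The other factors and their first two derivatives are bounded by absolute constants. This gives the derivative bounds in (P1). The payload enters only through the terms $h_{j-1}u_j$, which gives the rest of (P1) and the rank.

**2. Verify (P2).** Fix $\mu\ge0$ and a point with $t\in[q-1,q]$ and $\Omega<1$. We bound the slope of $\Phi+\mu\Omega$.

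Only the indices $q-2,\dots,q+1$ occur at this $t$, and they are distinct modulo $4$. The function is nondecreasing in each $\langle v_j,w_j\rangle$. If $h_j<1$, then $\langle v_j,w_j\rangle<3/4$, so moving $w_j$ toward $v_j$ increases $\langle v_j,w_j\rangle$ at rate at least $1/8$ per unit length. The following four cases are exhaustive.

- **$h_{q-1}\ge\frac18$ and $h_q<1$.** If $\omega_q<1$, apply the old (P2) with multiplier $a_q$. This gives slope at least $\sqrt B\gamma/8$ in the block $z_q$. If $\omega_q=1$, the term $h_{q-1}\omega_qa_q$ gives slope at least $1/128$ in $w_q$.
- **$h_{q-1}<1$ and $h_q\ge\frac1{64B}$.** Here $q\ge2$. The term $h_qa_{q-1}$ gives slope at least $1/(1024B)$ in $w_{q-1}$.
- **$h_{q-1}=h_q=1$.** Since $\Omega<1$, we have $t<B$. Also $\partial_t\Omega\ge0$ and $\partial_t\Phi\ge100-24$. Increasing $t$ gives slope at least $76$.
- **$h_{q-1}<\frac18$ and $h_q<\frac1{64B}$.** Here $q\ge2$, so $t>0$. Also $\partial_t\Omega=0$ and $\partial_t\Phi\le-75+25+24$. Decreasing $t$ gives slope at least $26$.

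The assumption on $B$ gives $\sqrt B\gamma\le4/B$. So the slope is at least $\sqrt B\gamma/4096$ in every case. Dividing by $300B$ proves (P2), since $\mu$ was arbitrary.

**3. Prove hardness.** Consider $BQ$ queries. Let $\tau_q$ be the index of the first query at which $h_j>0$ for some $j\ge q$, with $\tau_q=\infty$ if there is none. Thus $\tau_0=1$. For $1\le q\le B$ define two events.

- $\mathcal E_q$: one of the queries numbered $\tau_{q-1},\dots,\tau_{q-1}+Q-1$ has $\omega_q>0$.
- $\mathcal G_q$: there is a query at which one of $h_q$, $h_{q+1}$, $h_{q-1}\omega_q$ is positive, and the first such query has $h_q>0$.

Before time $\tau_{q-1}$ we have $h_{q-1}=0$, so the replies do not involve $(u_q,\omega_q)$. Given all the other randomness, the next $Q$ queries form a $Q$-query algorithm for that copy. Hence $\mathbb P(\mathcal E_q)\le\delta$.

The password $v_q$ enters the replies only through $h_q$, $h_{q+1}a_q$ and $h_{q-1}\omega_qa_q$. Run the algorithm with these three quantities replaced by zero. The query points of this run are independent of $v_q$. They agree with the true query points up to and including the query named in $\mathcal G_q$. By (5), $\mathbb P(\mathcal G_q)\le BQe^{-m/8}$.

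Suppose none of these events occurs, and let $\tau_q<\infty$ with $q\ge1$. At time $\tau_q$, some $j\ge q$ has $h_j>0$. Since $\mathcal G_j$ fails, one of $h_j,h_{j+1},h_{j-1}\omega_j$ was positive at an earlier query. By the definition of $\tau_q$, it was $h_{j-1}\omega_j$, and $j=q$. That earlier query has index at least $\tau_{q-1}$. Since $\mathcal E_q$ fails, its index is at least $\tau_{q-1}+Q$.

Thus $\tau_q>\tau_{q-1}+Q$, and so $\tau_B>BQ$. Hence $\Omega=0$ at all $BQ$ queries. ∎

### A.3 Completing the Proof

**1. Iterate the chaining.** Let $P=2^\nu\le T_\sigma$ and $m=\lceil C\ln(d+T_\sigma+2)\rceil$. Start from the puzzle of Lemma 4 with some $p\le d$. Define
$$\nu_0=0,\qquad\nu_{l+1}=\min\{\nu,\ \nu_l+1+\lfloor\nu_l/4\rfloor\}.$$
While $\nu_l<\nu$, apply Lemma 5 with $B=2^{\nu_{l+1}-\nu_l}$. After $l$ steps the slope parameter satisfies $\gamma_l\le2^{-\nu_l/2}$. So $B\le2\gamma_l^{-1/2}$, as the lemma requires.

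The process ends after $l=\mathcal O(\log(\nu+2))$ steps. It yields a $(\beta,\gamma)$-puzzle of rank $P$ with $4^lp$ payload coordinates and $\mathcal O(4^lm)$ control coordinates, and with
$$\beta/\gamma^2\le C\,(C_1/c_1^2)^l\,P .$$
This puzzle is $(P\lfloor cp\rfloor,\delta)$-hard with $\delta\le P(6+lP)\,p\,e^{-m/8}$. If the constant in $m$ is large enough, then $\delta\le1/3$.

Choose $\Lambda_0$, a fixed power of $\ln(d+T_\sigma+2)$, that bounds the number of control coordinates and each of $4^l$, $\beta/(\gamma^2P)$, $p_0$ and $2m/c$, for all $P\le T_\sigma$. Choose $C_0$ so that $\Lambda\ge1024\Lambda_0^3$.

**2. Choose the sizes.** Consider two choices.

- Take $p=\lfloor k/(2\Lambda_0)\rfloor$, and let $P$ be the largest power of two not exceeding $T_\sigma/(8\Lambda_0)$. The whole puzzle then has dimension at most $k$.
- Take $p=\lfloor d/(2\Lambda_0)\rfloor$, and let $P$ be the largest power of two not exceeding $\min\{k,T_\sigma\}/(8\Lambda_0)$. The puzzle has dimension at most $d$, and $u$ depends on at most $\Lambda_0+P\le k$ linear forms.

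In both cases $p\ge\Lambda_0$, so Lemma 4 applies, and $\beta/\gamma^2\le T_\sigma/8$. For the better of the two choices,
$$P\lfloor cp\rfloor\ge\frac{kT_\sigma+d\min\{k,T_\sigma\}}{128\Lambda_0^3}\ge\frac{kT_\sigma+d\min\{k,T_\sigma\}}{\Lambda}+1 .$$

**3. Rescale.** Pad $Z$ to dimension $d$ with factors $[-1,1]$. Set
$$b=\sqrt{\beta\Delta/\sigma},\qquad\mathcal X=bZ,\qquad\phi(x)=-\Delta\,u(x/b).$$
A translation, which we suppress, puts $0$ in the interior of $\mathcal X$. The function $\phi$ is $\sigma$-smooth. Part 1 of the theorem holds with $S$ the span of the control coordinates.

Suppose $\|\mathfrak g(x;M)\|^2\le\epsilon$, and put $x^+=\mathcal P_{\mathcal X}[x-\nabla\phi(x)/M]$. Then $\|x-x^+\|\le\sqrt\epsilon/M$. Since $M(x-x^+)-\nabla\phi(x)\in N_{\mathcal X}(x^+)$ and $M\ge\sigma$, we get $\operatorname{res}(x^+)\le2\sqrt\epsilon$.

If $\omega(x^+/b)<1$, then (P2) with $\mu=0$ would give
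$$\operatorname{res}(x^+)\ge\Delta\gamma/b=\gamma\sqrt{T_\sigma\epsilon/\beta}\ge\sqrt{8\epsilon},$$
a contradiction. So $\omega(x^+/b)=1$. By (P1),
$$\omega(x/b)\ge1-\frac{\beta\sqrt\epsilon}{\sigma b}=1-\sqrt{\beta/T_\sigma}>0 .$$
Counting the output as one more query, hardness bounds the success probability by $1/3$. ∎

## Appendix B. Proof of Proposition 1

Let $N=n+1$ and $b=1/(64N)$. Draw $\xi_1,\dots,\xi_N$ independently and uniformly from $[-\frac1{16},\frac1{16}]$. Put $c_j=\sum_{i\le j}\xi_ib^{i-1}$ and $I_j=[c_j-b^j,c_j+b^j]$ for $0\le j\le N$.

Take a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$, vanishes outside $[-1,1]$, and has $|\chi'|\le4$. Define
$$\Psi(s)=s-\sum_{j=1}^N\xi_jb^{j-1}\chi\Big(\frac{s-c_{j-1}}{b^{j-1}}\Big),\qquad h(s)=\sqrt{\Psi(s)^2+b^{2N}} .$$
The intervals $I_j$ are nested, and the $j$th summand is supported in $I_{j-1}$ and constant on $I_j$. This has three consequences.

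- We have $\Psi'\ge3/4$ and $\Psi(c_N)=0$.
- Outside $I_N$, $|h'|\ge9/20$, and $h'$ has the sign of $s-c_N$.
- Outside $I_j$, $h$ and its derivatives depend only on $\xi_1,\dots,\xi_j$.

In the coordinates $s=(x_1+x_2)/\sqrt2$ and $t=(x_1-x_2)/\sqrt2$, let
$$\mathcal X=\{|s|\le1,\ |t|\le\nu\},\qquad\phi=h(s)-\tfrac12t^2h''(s).$$
Direct differentiation gives $\partial_\alpha^2\phi=\mp th'''(s)-t^2h''''(s)/4$ for $\alpha=1,2$. Choose $\nu$ small, depending only on $n$. Then $|\partial^2_\alpha\phi|\le1$ and the oscillation is at most $2$. Moreover, for $s\notin I_N$, $\partial_s\phi$ has magnitude at least $2/5$ and the sign of $s-c_N$. Since $|c_N|<0.1$, it follows that $\|\mathfrak g(x;1)\|\ge2/5$ whenever $s\notin I_N$.

Fix the algorithm's seed and count its output as query $N$. Suppose that for each $i<j$, the $s$-coordinate of query $i$ lies outside $I_i$. Then query $j$ is determined by $\xi_1,\dots,\xi_{j-1}$. Its $s$-coordinate therefore lies in $I_j$ with conditional probability at most $16b$. A union bound shows that the output has $s\notin I_N$ with probability at least $1-16bN=3/4$. ∎
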